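# Exact Approximation Thresholds for Prize-Collecting Fractional Set Cover and the Shortfall of Content Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iyengar, Ma, and Sethuraman prove that assortment and procurement design for a dual-mode content platform is NP-hard, by way of prize-collecting fractional set cover (PCFSC). Assuming P ≠ NP, we determine how well PCFSC and two cases of the platform problem can be approximated in polynomial time. For the platform, the objective is the *shortfall*: forgone revenue plus procurement cost. The threshold for PCFSC is a constant $\rho^\star$ defined by a variational problem over processes with drift and Poisson jumps, and we prove $1.52<\rho^\star\le1.57$. For a platform with a fixed buy set and no ad revenue, the threshold is $e/(e-1)$. For a dual-mode platform that buys all its content and faces regular (for example, uniform) ad tolerance, it is $2$, up to an additive grid error. The platform lower bounds hold with one content family per assortment, and they persist when the platform may choose between buying and renting.

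## 1 Introduction

A streaming service that licenses a pool of titles pays for it once, however many audiences draw on it. The service therefore gains from steering different audiences toward the same titles. Steering also has a cost: subscribers leave when their offering is no longer worth the fee, and ad-supported users click less.

Iyengar, Ma, and Sethuraman [11] model this trade-off with $J$ user types and $L$ content families. They show that PCFSC is NP-hard and embed it in their model. They also give an algorithm whose profit loss is at most a grid error plus $2\,\mathrm{TOP}_{2J}(\eta)$, where $\mathrm{TOP}_{2J}(\eta)$ is the sum of the $2J$ largest purchase prices. The hardness result concerns only exact optimization. The guarantee depends on list prices, which can far exceed what an optimal policy spends. Indeed, their algorithm can spend $J/2$ times more than necessary at every market size (Section 5.2).

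We ask how far both results can be improved. Our yardstick is the shortfall, the gap between the largest attainable revenue and the profit earned. It has the same optimizers as profit, and on the hard instances of [11] it is exactly the PCFSC objective. When everything is bought, the optimal shortfall is at most $\mathrm{TOP}_{2J}(\eta)$ at every market size. It thus measures, instance by instance, the term that the large-market analysis of [11] bounds by list prices.

### 1.1 Contributions

1. **The threshold for PCFSC (Theorems 3.1(a) and 4.1).** For each $\varepsilon>0$, we give a $(\rho^\star+\varepsilon)$-approximation and prove that factor $\rho^\star-\varepsilon$ is NP-hard. The algorithm rounds each LP variable by running a random increasing process for that length of time. We have no closed form for $\rho^\star$, but Proposition 5.1 places it in $(1.52,1.57]$. This is strictly below the factor $e/(e-1)\approx1.582$ given by standard random scaling.

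2. **Subscription revenue only (Theorems 3.1(b) and 4.3).** For a fixed buy set, random scaling approximates the shortfall within $e/(e-1)$, and no smaller constant is possible unless P = NP. This case therefore has a strictly higher threshold than the covering problem embedded in it.

3. **The second mode (Theorems 3.1(c) and 4.4).** If all content is bought and ad tolerance is regular, the shortfall can be approximated within $2$, plus a grid error. Factor $2-\varepsilon$ is NP-hard even for one common uniform tolerance distribution. Buying everything is what the procurement rule of [11] prescribes in large markets with positive rental rates.

Our algorithms take the buy set as given. For the problem that also optimizes the buy set, we prove only lower bounds.

### 1.2 Structure of the paper

Section 2 reviews earlier work. Section 3 gives the model and the lower bounds, and Section 4 gives the matching algorithms. Section 5 bounds $\rho^\star$ and presents the example mentioned above. Section 6 concludes. Proofs are in the appendices.

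## 2 Related work

**Fractional covering with violations.** Dinitz and Gupta [6] introduced PCFSC in their study of packing interdiction. Qiu et al. [13] study covering LPs in which some constraints may be violated, and [11] derives the NP-hardness of PCFSC from their work. Xie and Ahmed [16] obtain bicriteria guarantees for chance-constrained covering by scaling a relaxed solution. We know of no earlier inapproximability factor for PCFSC.

**Prize-collecting rounding.** Threshold rounding is due to Bienstock et al. [4], and its randomized form to Goemans [10]. The algorithm in Theorem 4.3 applies that technique directly; our contribution there is the lower bound. The median argument in Theorem 4.4 is a form of the filtering of Lin and Vitter [12].

**Hardness of covering.** Our reductions use the multi-prover tests and partition systems of Feige [8]. The closest precedent for our characterization of $\rho^\star$ is that of Barman, Fawzi, and Fermé [3], who express the thresholds of concave coverage problems through Poisson expectations. Here purchases are fractional and rewards are not concave, so the soundness analysis must handle drift and jumps of all sizes together.

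**Assortment optimization.** We describe randomized multinomial logit (MNL) assortments by linear constraints on their choice probabilities, following [9, 15].

## 3 Model

We restate the model of [11]. Type $j\in[J]$ has mass $\lambda_j>0$ and ad revenue rate $r_j\ge0$. The subscription fee $p>0$ and the ad load $\sigma>0$ are fixed. All numerical data are rational.

**Content offerings.** When shown a set $A$ of at most $\kappa$ families, type $j$ picks $\ell\in A$ with probability $\alpha_{j\ell}/(1+\sum_{k\in A}\alpha_{jk})$ and receives utility $u_{j\ell}$. We say that $j$ *likes* $\ell$ if $\alpha_{j\ell}>0$, in which case $u_{j\ell}>0$. Every type likes some family.

A policy $y$ assigns each type one distribution over assortments for each mode. The resulting vectors of choice probabilities, or *flows*, are $f^j$ in the ad mode and $g^j$ in the subscription mode. Write $x(f)=\sum_\ell f_\ell$ and $u_j(f)=\sum_\ell u_{j\ell}f_\ell$.

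**Mode choice.** Ad tolerance has a Lipschitz distribution function $F_j$ on $(0,\infty)$, and $\bar F_j=1-F_j$. Let
$$h_j=\frac{\sigma x(f^j)}{u_j(f^j)-(u_j(g^j)-p)_+},$$
with $h_j=\infty$ if the denominator is not positive. The two modes are chosen with probabilities $P^a_j=\bar F_j(h_j)$ and $P^s_j=\mathbf 1\{u_j(g^j)\ge p\}F_j(h_j)$. Revenue per unit mass is $\mathrm{Rev}_j=r_j\sigma x(f^j)P_j^a+pP_j^s$.

**Procurement and shortfall.** Families in the buy set $S$ are charged at rate $\eta_\ell\ge0$ for their peak flow. The others are rented at rate $\gamma_\ell\ge0$. Profit is
$$R(S,y)=\sum_j\lambda_j\Big(\mathrm{Rev}_j-\sum_{\ell\notin S}\gamma_\ell(P^a_jf^j_\ell+P^s_jg^j_\ell)\Big)-\sum_{\ell\in S}\eta_\ell\max_j\max\{f^j_\ell,g^j_\ell\}.$$
Let $V_j=\sup_y\mathrm{Rev}_j$, and define the shortfalls
$$D(S,y)=\sum_j\lambda_jV_j-R(S,y),\qquad D(S)=\inf_yD(S,y),\qquad D^\star=\min_SD(S).$$
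A policy has $D(S,y)\le\rho D(S)$ exactly when its profit is within $(\rho-1)D(S)$ of the best profit for $S$. Peak flows lie in $[0,1]$ and sum to at most $2J$, so $D([L])\le\mathrm{TOP}_{2J}(\eta)$.

The optimal profit is assumed positive in [11]. Our hard instances meet this condition after adding a type with a free private family, which leaves the optimal shortfall unchanged.

**The covering problem.** Element $j$ lies in the sets indexed by $N_j\subseteq[L]$. It has a penalty $\lambda_j\ge0$ and a positive integer demand $K_j$. Given set costs $c_\ell\ge0$, the problem is
$$\min_{z\ge0}\ \sum_\ell c_\ell z_\ell+\sum_j\lambda_j\mathbf 1\{z(N_j)<K_j\},\qquad z(N_j):=\sum_{\ell\in N_j}z_\ell.\tag{3.1}$$
PCFSC is the case in which every demand is one.

**The constant $\rho^\star$.** A *rounding process* has the form
$$X_t=d\,t+\sum_{i=1}^n\beta_i\Pi_i(\nu_it),\qquad t\ge0,$$
where $d\ge1$, $n\ge0$, $\beta_i,\nu_i>0$, and the $\Pi_i$ are independent unit-rate Poisson processes. Its mean rate is $m(X)=d+\sum_i\beta_i\nu_i$. A *mixture* first draws these parameters at random. It is *$\rho$-feasible* if
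$$\mathbb E\,m(X)\le\rho\quad\text{and}\quad\Pr(X_t<1)\le\rho(1-t)\ \text{ for all }t\in[0,1].\tag{3.2}$$
Let $\rho^\star$ be the infimum of the $\rho$ for which a $\rho$-feasible mixture exists.

**Theorem 3.1.** *For every $\varepsilon>0$, the following tasks are NP-hard.*

*(a) Approximating PCFSC within $\rho^\star-\varepsilon$, even with unit penalties.*

*(b) Approximating $D([L])$ within $e/(e-1)-\varepsilon$, when $\kappa=1$ and all $r_j=0$.*

*(c) Approximating $D([L])$ within $2-\varepsilon$, when $\kappa=p=\sigma=1$, all $r_j=2$, and every $F_j$ is uniform on $[1,2]$.*

*The instances in (b) and (c) have $D^\star=D([L])$, so these bounds also apply to $D^\star$. The gap in (c) persists when all masses are multiplied by any $N\ge1$.*

The proof is in Appendix A.

## 4 Our approach

Each algorithm rounds a linear program. The proofs are in Appendix B.

**Rounding by a process.** The natural relaxation of PCFSC is
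$$\min_{0\le z\le1}\ \sum_\ell c_\ell z_\ell+\sum_j\lambda_j(1-z(N_j))_+.\tag{4.1}$$
Draw the parameters of $X$ once from a mixture. Then replace each $z_\ell$ by an independent sample of $X_{z_\ell}$. Increments are stationary and independent, so element $j$ receives total coverage distributed as $X_{z(N_j)}$. The two conditions in (3.2) therefore control the two terms of the objective.

**Theorem 4.1.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a PCFSC solution of cost at most $\rho^\star+\varepsilon$ times the value of (4.1).*

**Subscriptions only.** Platform types may need very different amounts of flow before they subscribe, and a jump of a given size helps at only one scale. This is why plain scaling becomes optimal. To implement it we use the following known description of flows [9, 15].

**Lemma 4.2.** *The attainable flows of type $j$ form the polytope $\mathcal P_j$ of vectors $f\ge0$, supported on liked families, with*
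$$f_\ell\le\alpha_{j\ell}(1-x(f))\ \text{ for all }\ell,\qquad\sum_{\ell:\,\alpha_{j\ell}>0}f_\ell/\alpha_{j\ell}\le\kappa(1-x(f)).$$
*An assortment distribution with a given rational flow can be found in polynomial time.*

**Theorem 4.3.** *Suppose that all $r_j=0$. For any $\kappa$ and any given buy set $S$, a policy with $D(S,y)\le\frac e{e-1}D(S)$ can be found in polynomial time.*

**Two modes.** Here we need a shape condition.

**Assumption 1 (regular tolerance).** For every $j$, the function $\chi\bar F_j(\chi)$ is concave on $\{\chi\ge0:\bar F_j(\chi)>0\}$. For rational $q\in(0,1]$, the quantile $\max\{\chi:\bar F_j(\chi)\ge q\}$ is rational and computable in polynomial time.

Uniform distributions with rational endpoints, as used in the experiments of [11], satisfy this assumption. Our relaxation lets each type randomize over offerings with and without a viable subscription. One of these alternatives has probability at least $1/2$, and doubling the purchased capacities lets us commit to it.

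**Theorem 4.4.** *Under Assumption 1, for any $\kappa$ and any integer $K_T\ge1$, a policy with*
$$D([L],y)\le2D([L])+\frac{2\sigma}{K_T}\sum_j\lambda_jr_j$$
*can be found in time polynomial in the input size and $K_T$.*

In the instances of Theorem 3.1(c), the total mass is a constant depending on $\varepsilon$, and the two optimal values are separated by a constant. Factor $2-\varepsilon$ thus remains NP-hard even if this additive term is allowed.

## 5 Numerical bounds and an example

### 5.1 The value of $\rho^\star$

**Proposition 5.1.** $1.52<\rho^\star\le1.57$.

The upper bound comes from an explicit mixture. The lower bound comes from a first-passage inequality that holds for every rounding process. Both are proved by hand in Appendix C.

### 5.2 Comparison with the algorithm of [11]

Take $J\ge2$ types of equal mass $N\ge1$. Let $\kappa=p=1$, $r_j=0$, $\sigma=3$, and let tolerance be uniform on $[1/2,1]$. Each type likes one private family and one common family, both with $(\alpha,u)=(1,2)$. Private families have $\eta=\gamma=1$, and the common family has $\eta=\gamma=2$.

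The threshold rule of [11] buys everything. Its relaxation charges each type $\eta_\ell/(2J)$ per unit of flow. The fee equals the largest attainable utility, so its subscription subproblem is solved exactly, and each type receives its private family. The shortfall is $J/2$ for every $N$ and every grid size. Serving everyone with the common family has shortfall $1$, so Theorem 4.3 returns a shortfall of at most $e/(e-1)$.

## 6 Conclusion

The approximation threshold rises from $\rho^\star$ for PCFSC to $e/(e-1)$ for a subscription platform with a fixed buy set. It rises again to $2$, up to a grid error, for a dual-mode platform with regular tolerance that buys everything. A closed form for $\rho^\star$ remains open. We have also not determined the dual-mode threshold when some content is rented or tolerance is irregular.

## Appendix A. Proof of Theorem 3.1

### A.1 Preliminary lemmas

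A *profile* $\mathcal W$ is a finite list of triples $(K,t,w)$, where $K$ is a positive integer, $t\in(0,1]$ is rational, and $w\ge0$. Define
$$\mathrm{lp}(\mathcal W)=1+\sum_{\mathcal W}w(1-t),\qquad\mathrm{val}(\mathcal W)=\inf_X\Big\{m(X)+\sum_{\mathcal W}w\Pr(X_{Kt}<K)\Big\},$$
where $X$ ranges over rounding processes. Both quantities are continuous in the weights.

**Lemma A.1.** *The supremum of $\mathrm{val}/\mathrm{lp}$ over profiles with all $K=1$ equals $\rho^\star$. For every $\varepsilon>0$, some mixture of finitely many processes with rational parameters is $(\rho^\star+\varepsilon)$-feasible.*

*Proof.* Call the supremum $\rho'$. Averaging over a $\rho$-feasible mixture gives $\mathrm{val}\le\rho\,\mathrm{lp}$, so $\rho'\le\rho^\star$. The empty profile gives $\rho'\ge1$, and $X_t=2t$ gives $\rho^\star\le2$.

Fix $n$ and let $t_i=i/n$. Let $\mathcal C$ be the convex hull of the vectors
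$$\big(m(X),\Pr(X_{t_1}<1),\dots,\Pr(X_{t_n}<1)\big),$$
plus the nonnegative orthant. We claim that $\rho'(1,1-t_1,\dots,1-t_n)$ lies in the closure of $\mathcal C$.

Otherwise some nonnegative functional $(w_0,\dots,w_n)$ is strictly smaller at this point than its infimum over $\mathcal C$. The process $X_t=nt$ has all $n$ probabilities zero, so $w_0>0$. The weights $w_i/w_0$ then define a profile with $\mathrm{val}>\rho'\,\mathrm{lp}$, a contradiction.

Hence some finite mixture has $\mathbb E\,m\le\rho'+1/n$ and $\Pr(X_{t_i}<1)\le\rho'(1-t_i)+1/n$. The latter also holds at $t_0=0$. By monotonicity,
$$\Pr(X_t<1)\le\rho'(1-t)+3/n\qquad(0\le t\le1).$$
Add $\zeta>0$ to every drift. The probability becomes zero for $t\ge1/(1+\zeta)$. For smaller $t$ it is at most $\big(\rho'+\frac{3(1+\zeta)}{n\zeta}\big)(1-t)$. Rounding the parameters slightly upward makes them rational and cannot increase this probability. Taking $\zeta$ small and then $n$ large proves both statements. ∎

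Let $\gamma^S$ denote $\gamma$ with the entries in $S$ set to zero.

**Lemma A.2.** *Suppose that all $r_j=0$, and fix $S$. Without loss of profit, every $f^j$ is zero and every $g^j$ either is zero or has $u_j(g^j)\ge p$.*

*Proof.* A type's revenue net of rent, per unit mass, is $P^s(p-\gamma^S\cdot g)-P^a\gamma^S\cdot f$. If $u_j(g)\ge p$ and $\gamma^S\cdot g\le p$, set $f=0$, which makes $P^s=1$. Otherwise the net revenue is nonpositive, and we set $f=g=0$. Neither change raises a peak flow. ∎

The next lemma extends the embedding in [11] to general demands.

**Lemma A.3.** *An instance of (3.1) with unit penalties and nonempty $N_j$ can be converted in polynomial time to a platform instance with $\kappa=1$ and all $r_j=0$, in which $D^\star=D([L])$ equals the optimum of (3.1).*

*Proof.* Let $\bar K=\max_jK_j$, $p=\lambda_j=1$, and $\eta_\ell=\gamma_\ell=2\bar Kc_\ell$. Type $j$ likes the families in $N_j$, with $\alpha=1$ and $u=2\bar K/K_j$. The choices of $\sigma$ and $F_j$ are arbitrary.

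In a policy of the form in Lemma A.2, each type with nonzero flow subscribes with probability one. Renting is then never cheaper than buying, so $D^\star=D([L])$.

The attainable flows are the $g\ge0$ supported on $N_j$ with $x(g)\le1/2$. Type $j$ subscribes if and only if $x(g)\ge K_j/(2\bar K)$, so $V_j=1$. Given a policy, the vector $z_\ell=2\bar K\max_jg^j_\ell$ covers every subscriber and costs exactly the purchase bill. Conversely, given $z$, serve each covered element with the flow $g^j_\ell=K_jz_\ell/(2\bar Kz(N_j))\le z_\ell/(2\bar K)$ on $N_j$. ∎

We reduce from label cover. An instance consists of a biregular bipartite graph on $(Y,Z)$, alphabets $\Sigma_Y$ and $\Sigma_Z$, and a map $\pi_{vv'}:\Sigma_Y\to\Sigma_Z$ for each edge. A labeling satisfies the edge if $\pi_{vv'}$ sends the label of $v$ to that of $v'$.

**Proposition A.4** ([1, 14]; see [7, Theorem 3.1]). *For every $\varepsilon_0>0$ there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances (YES) from instances in which no labeling satisfies more than an $\varepsilon_0$ fraction of the edges (NO).*

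Fix $k\ge2$. A *test* $\omega=(v_0,v_1,\dots,v_k)$ consists of $v_0\in Z$ and $k$ of its neighbors, with repetition allowed. Write $\pi_i=\pi_{v_iv_0}$, and let $\Omega$ be the set of tests. For a nonnegative vector $z$ on $[k]\times Y\times\Sigma_Y$, define
$$z_\omega(i,b)=\sum_{a:\,\pi_i(a)=b}z(i,v_i,a),\qquad m_\omega=\frac1k\sum_{i,b}z_\omega(i,b).$$
In a uniformly random test, each of $v_1,\dots,v_k$ is uniform on $Y$. Therefore
$$\mathbb E_\omega m_\omega=\frac1{k|Y|}\sum_{i,v,a}z(i,v,a).\tag{A.1}$$
Given $M,\delta>0$, call $\omega$ *bad* if $m_\omega\le M$ and some label $b$ has $z_\omega(i,b)>\delta$ for two different indices $i$.

**Lemma A.5.** *In a NO instance, for every $z$, the fraction of bad tests is at most $k^2(kM/\delta)^2\varepsilon_0$.*

*Proof.* Independently for each $(i,v)$, draw a label $A_i(v)$ with probabilities proportional to $z(i,v,\cdot)$, choosing arbitrarily if this vector is zero. On a bad test, two of the labels $\pi_i(A_i(v_i))$ agree with probability at least $(\delta/(kM))^2$.

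Now fix the labelings and indices $i\ne i'$. Label $Y$ by $A_i$, and label each vertex of $Z$ by projecting the $A_{i'}$-label of a random neighbor. The expected fraction of satisfied edges equals the fraction of tests on which $i$ and $i'$ agree. That fraction is thus at most $\varepsilon_0$. Summing over pairs proves the claim. ∎

### A.2 A gap for every profile

**Lemma A.6.** *Fix a profile $\mathcal W$ with rational weights, and fix $\varepsilon\in(0,1/4)$. It is NP-hard to distinguish instances of (3.1) with optimum at most $\mathrm{lp}(\mathcal W)$ from those with optimum at least $\mathrm{val}(\mathcal W)-4\varepsilon$. Only demand one and the demands in $\mathcal W$ are needed.*

*Proof.* Let $\bar K$ be the largest of these demands, and fix an integer $M\ge\mathrm{val}(\mathcal W)$. Choose $\delta>0$ and $k>\bar K$ with
$$\sum_{\mathcal W}\frac{w\,\delta M}{t\varepsilon^2}\le\varepsilon,\qquad\frac{M\bar K}{k-\bar K}\le\varepsilon.$$
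Then choose $\varepsilon_0$ so that the bound in Lemma A.5 is at most $\varepsilon/M$.

*Step 1: construction.* There is a set of cost $1/(k|Y|)$ for each $(i,v,a)$. An element is specified by a test $\omega$ and a map $\psi$ from $\Sigma_Z$ to subsets of $[k]$. It lies in the sets $(i,v_i,a)$ with $i\in\psi(\pi_i(a))$. Its coverage is therefore
$$C_\omega(\psi)=\sum_b\sum_{i\in\psi(b)}z_\omega(i,b).$$
Each test has two kinds of elements.

- For every $\psi$ whose values are all singletons, there is a *guard* with demand $1$ and penalty $M/|\Omega|$.
- For every $(K,t,w)\in\mathcal W$, draw the values $\psi(b)$ independently: a uniform $K$-subset with probability $t$, and the empty set otherwise. Each possible $\psi$ gives an element with demand $K$ and penalty $w\Pr(\psi)/|\Omega|$.

The instance has polynomial size. By (A.1), its objective is $\mathbb E_\omega c_\omega$, where
$$c_\omega=m_\omega+M\cdot\#\{\text{uncovered guards of }\omega\}+\sum_{\mathcal W}w\Pr_\psi(C_\omega(\psi)<K).$$

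*Step 2: YES instances.* Fix a satisfying labeling, and let $z(i,v,a)$ indicate that $a$ is the label of $v$. Then $m_\omega=1$ and $C_\omega(\psi)=|\psi(b)|$, where $b$ is the label of $v_0$. Hence $c_\omega=\mathrm{lp}(\mathcal W)$.

*Step 3: extracting a process.* Fix any $z$ and a test that is not bad. We claim that $c_\omega\ge\mathrm{val}(\mathcal W)-3\varepsilon$. This is immediate unless $m_\omega\le M$ and all guards are covered, so assume both. Put
$$d=\frac1k\sum_{i,b}\min\{z_\omega(i,b),\delta\},\qquad\beta_b=\sum_i(z_\omega(i,b)-\delta)_+.$$
For each $b$, at most one index contributes to $\beta_b$. In particular, $\min_iz_\omega(i,b)\le\delta$. The guard that picks a minimizing index for each $b$ is covered, so
$$d\ge\sum_b\min_iz_\omega(i,b)\ge1.$$
Consequently
$$X_t=(d+\varepsilon)t+\sum_{b:\,\beta_b>0}\beta_b\,\Pi_b\Big(\frac t{k-\bar K}\Big)$$
is a rounding process. Since $m_\omega=d+\sum_b\beta_b/k$, the choice of $k$ gives $m(X)\le m_\omega+2\varepsilon$.

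*Step 4: comparing coverage with the process.* Fix $(K,t,w)$. Splitting each entry at $\delta$ gives $C_\omega(\psi)=C'+\sum_b\beta_b\xi_b$, where the $\xi_b$ are independent Bernoulli variables of mean $Kt/k$. The term $C'$ has mean $Ktd$ and is a sum of independent variables in $[0,K\delta]$. Its variance is thus at most $K^2\delta td$, and Chebyshev's inequality gives
$$\Pr\big(C'>(d+\varepsilon)Kt\big)\le\frac{\delta M}{t\varepsilon^2}.$$
A Poisson variable of mean $\nu=Kt/(k-\bar K)$ stochastically dominates $\xi_b$, because $1-e^{-\nu}\ge\nu/(1+\nu)\ge Kt/k$. A union bound now yields
$$\Pr(C_\omega(\psi)\ge K)\le\Pr(X_{Kt}\ge K)+\frac{\delta M}{t\varepsilon^2}.$$
The same $X$ serves every triple, so
$$c_\omega\ge m(X)+\sum_{\mathcal W}w\Pr(X_{Kt}<K)-3\varepsilon\ge\mathrm{val}(\mathcal W)-3\varepsilon.$$
In a NO instance at most an $\varepsilon/M$ fraction of tests are bad. Hence $\mathbb E_\omega c_\omega\ge\mathrm{val}(\mathcal W)-4\varepsilon$. ∎

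### A.3 Proof of parts (a) and (b)

The penalties in Lemma A.6, multiplied by $|\Omega|$, belong to a fixed finite set of rationals. Duplicating elements and rescaling therefore makes all penalties one. Deleting elements that lie in no set lowers every solution's cost by the same known amount, which preserves the inapproximability factor. Part (a) now follows from Lemma A.1.

For (b), Lemma A.3 shows that it suffices to find profiles with $\mathrm{val}/\mathrm{lp}$ approaching $e/(e-1)$. Fix integers $n,H\ge2$ and $\zeta\in(0,1)$. Let $t_i=(1-1/n)^i$ and $w_i=1/t_i-1/t_{i-1}$. Take the triples
$$(H^{2h},\,t_i,\,w_i/H),\qquad h\in[H],\ i\in[n-1].$$
Here $t_i>1/3$, $\sum_iw_i<2$, and $w_it_i=1/n$. Thus $\mathrm{lp}=1/t_{n-1}-(n-1)/n$.

A process with $m=m(X)\ge3$ already costs more than $1/t_{n-1}$, so let $m<3$. Fix $t=t_i$ and $K=H^{2h}$, and split $X_{Kt}$ into three parts.

- The drift and the jumps of size at most $K/H$ have total mean at most $mKt$ and variance at most $mK^2t/H$. They exceed $(m+\zeta)Kt$ with probability at most $9/(H\zeta^2)$.
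- The jumps with sizes in $(K/H,KH]$ have some mean rate $m_h$. Their total exceeds $\zeta Kt$ with probability at most $m_h/\zeta$. These size ranges are disjoint, so $\sum_hm_h\le3$.
- A jump larger than $KH$ occurs by time $Kt$ with probability at most $3/H$.

If $(m+2\zeta)t_i<1$, the average over $h$ of $\Pr(X_{Kt_i}\ge K)$ is therefore at most $15/(H\zeta^2)$. By telescoping, the weights $w_i$ of these indices sum to at least $1/t_{n-1}-(m+2\zeta)$. Hence
$$\mathrm{val}\ge1/t_{n-1}-2\zeta-30/(H\zeta^2).$$
Choose $n$ large, $\zeta$ small, and then $H$ large. Since $1/t_{n-1}\to e$, part (b) follows. ∎

### A.4 Proof of part (c)

Fix a small rational $\zeta>0$. Use the tests of Section A.1 with $k=2$, $M=4$, and $\delta=\zeta^2/3$. Choose $\varepsilon_0$ so that the bound in Lemma A.5 is at most $\zeta$.

*Step 1: construction.* For each $(i,v,a)$, create two families $(\mu,i,v,a)$ with $\mu\in\{\mathrm{ad},\mathrm{sub}\}$. Their parameters, for any type that likes them, are as follows.

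| $\mu$ | $\alpha$ | $u$ | Click probability when shown | $\eta$ |
|---|---|---|---|---|
| ad | $1$ | $1$ | $1/2$ | $1/\lvert Y\rvert$ |
| sub | $1/3$ | $4$ | $1/4$ | $2/\lvert Y\rvert$ |

Create a type of mass $\lambda=8/(\zeta|\Omega|)$ for each test $\omega$ and each map $\psi:\Sigma_Z\to\{\mathrm{ad},\mathrm{sub}\}\times\{1,2\}$. It likes $(\mu,i,v_i,a)$ exactly when $\psi(\pi_i(a))=(\mu,i)$. Set $\gamma_\ell=\eta_\ell/\lambda$. The total mass is the constant $8\cdot4^{|\Sigma_Z|}/\zeta$.

In a YES instance every type likes some family, as Step 3 shows. We may assume this in general, since otherwise the instance is recognized as a NO instance.

*Step 2: mode choice.* Subscription utility never exceeds $p=1$, and $x(f)\le u_j(f)$. If $f^j\ne0$, then $h_j\le1$. All users of the type then take the ad mode, and revenue is $2x(f^j)\le1$. If $f^j=0$, revenue is $1$ when liked sub-families are shown with total probability one, and is $0$ otherwise. Thus $V_j=1$.

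Mode probabilities are always zero or one. Once unused modes are emptied, renting is never cheaper than buying. Hence $D^\star=D([L])$.

Let $z^\mu(i,v,a)$ be the largest probability, in either mode, with which $(\mu,i,v,a)$ is shown to a type that likes it. Put $z=z^{\rm ad}+z^{\rm sub}$. By (A.1), the purchase bill is $\mathbb E_\omega m_\omega$. Define $z^\mu_\omega$ as before, and for the type $(\omega,\psi)$ let
$$C^\mu=\sum_{(b,i):\,\psi(b)=(\mu,i)}z^\mu_\omega(i,b).$$
Suppose that this type takes the ad mode and sees liked ad-families with probability $q\le C^{\rm ad}$. Its revenue is then at most $q+(1-q)/2$. Subscribing requires $C^{\rm sub}\ge1$. In all cases,
$$1-\mathrm{Rev}_j\ge\tfrac12\big(1-\max\{C^{\rm ad},C^{\rm sub}\}\big).\tag{A.2}$$

*Step 3: YES instances.* Let $A$ be a satisfying labeling. For the type $(\omega,\psi)$, write $\psi(A(v_0))=(\mu,i)$. Show $(\mu,i,v_i,A(v_i))$ in mode $\mu$, and show nothing in the other mode. Every type yields revenue one, and the purchase bill is at most $2$. So $D([L])\le2$.

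*Step 4: NO instances.* The shortfall of a policy is $\mathbb E_\omega c_\omega$, where
$$c_\omega=m_\omega+\frac8\zeta\sum_\psi\big(1-\mathrm{Rev}_{(\omega,\psi)}\big).$$
Consider a test that is not bad and has $m_\omega\le4-8\zeta$. For each $b$, choose $i(b)$ to minimize $z_\omega(i,b)$, so that $z_\omega(i(b),b)\le\delta$. The totals $T_\mu=\sum_bz_\omega^\mu(i(b),b)$ satisfy $T_{\rm ad}+T_{\rm sub}\le m_\omega$.

Independently for each $b$, set $\psi(b)=(\mathrm{ad},i(b))$ with probability $T_{\rm sub}/(T_{\rm ad}+T_{\rm sub})$, and $\psi(b)=(\mathrm{sub},i(b))$ otherwise. If both totals vanish, any choice gives $C^{\rm ad}=C^{\rm sub}=0$. Otherwise both coverages have mean
$$\frac{T_{\rm ad}T_{\rm sub}}{T_{\rm ad}+T_{\rm sub}}\le\frac{m_\omega}4\le1-2\zeta$$
and variance at most $\delta$. Each exceeds $1-\zeta$ with probability at most $1/3$, so for some $\psi$ neither does. By (A.2), that type contributes at least $4$ to $c_\omega$.

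Every test that is not bad therefore has $c_\omega\ge4-8\zeta$, and $D([L])\ge(1-\zeta)(4-8\zeta)$. Taking $\zeta$ small gives the factor $2-\varepsilon$. Multiplying the masses by $N\ge1$ preserves Steps 2 and 3 and can only increase $c_\omega$. ∎

## Appendix B. Proofs of the results in Section 4

### B.1 Proof of Theorem 4.1

Let $z$ solve (4.1). If its value is zero, return $z$. Otherwise take a finite $(\rho^\star+\varepsilon/2)$-feasible mixture from Lemma A.1. This mixture depends only on $\varepsilon$. For a fixed process, the rounding in Section 4 has expected cost
$$m(X)\sum_\ell c_\ell z_\ell+\sum_j\lambda_j\Pr(X_{z(N_j)}<1).$$
The probability vanishes when $z(N_j)\ge1$. By (3.2), some process in the mixture makes this expression at most $\rho^\star+\varepsilon/2$ times the LP value.

To derandomize, try each process and fix the coordinates one at a time by conditional expectations, capping each at one when it is fixed. Capping cannot raise the cost or uncover an element, and it leaves a bounded number of possible values per coordinate. Each conditional failure probability has the form $\Pr(X_t<c)$ with $c\le1$ and $t\le L$. This is a sum of a bounded number of products of Poisson probabilities, so it can be evaluated to exponentially small error in polynomial time. The LP value is a positive rational of polynomial length, so the remaining $\varepsilon/2$ absorbs these errors. ∎

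### B.2 Proof of Lemma 4.2

The flow of each assortment satisfies the stated linear constraints, and hence so does every mixture. Conversely, let $f\in\mathcal P_j$, which forces $x(f)<1$. On liked families, the vector $q_\ell=f_\ell/(\alpha_{j\ell}(1-x(f)))$ lies in the integral polytope $\{0\le q\le1,\ \sum_\ell q_\ell\le\kappa\}$. Write it, in polynomial time, as a convex combination $\sum_A\theta_A\mathbf 1_A$. The weights
$$y_A=\theta_A(1-x(f))\Big(1+\sum_{\ell\in A}\alpha_{j\ell}\Big)$$
sum to one and induce $f$. ∎

### B.3 Proof of Theorem 4.3

Let $\mathcal G_j=\{g\in\mathcal P_j:u_j(g)\ge p\}$. Types with empty $\mathcal G_j$ have $V_j=0$ and receive nothing. The others have $V_j=p$. By Lemma A.2, the following LP over these types has value at most $D(S)$:
$$\min\ \sum_{\ell\in S}\eta_\ell z_\ell+\sum_j\lambda_j\big(\gamma^S\cdot\bar g^j+p(1-q_j)\big)\quad\text{s.t.}\quad q_j\in[0,1],\ \ \bar g^j\in q_j\mathcal G_j,\ \ \bar g^j\le z,\ \ z\ge0.$$
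Draw $\theta$ uniformly from $[1/e,1]$. Give type $j$ the subscription flow $\bar g^j/q_j$ if $q_j\ge\theta$, and nothing otherwise. We bound the three terms separately.

- Peak flows are at most $z/\theta$, and $\mathbb E[1/\theta]=e/(e-1)$.
- Since $\Pr(\theta\le q_j)\le q_j$, the expected rent is at most its LP value.
- Since $\Pr(\theta>q_j)\le\frac e{e-1}(1-q_j)$, the expected forgone revenue is at most $e/(e-1)$ times its LP value.

There are at most $J+1$ distinct outcomes, and we return the best. ∎

### B.4 Proof of Theorem 4.4

We omit the type index where possible.

*Step 1: revenue as a function of flows.* For $\iota\in\{0,1\}$, define
$$\varphi_\iota(f)=\iota p+(r\sigma x(f)-\iota p)_+\,\bar F\big(\sigma x(f)/u(f)\big),\qquad\varphi_\iota(0)=\iota p.$$
Then $\varphi_0\le\varphi_1$. If $u(g)<p$, revenue equals $\varphi_0(f)$. If $u(g)\ge p$, revenue equals $p+(r\sigma x(f)-p)P^a$, which is at most $\varphi_1(f)$. This bound is attained by scaling $g$ down to $u(g)=p$ and, if $r\sigma x(f)\le p$, replacing $f$ by zero.

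*Step 2: convexity.* Let $\mathcal C$ consist of $0$ and the nonzero $f\in\mathcal P$ with $\bar F(\sigma x(f)/u(f))>0$. This set is convex. On it, the function $G=x\bar F(\sigma x/u)$, with $G(0)=0$, is a positive multiple of the perspective of $\chi\bar F(\chi)$ evaluated at $(\sigma x,u)$. Hence $G$ and $\varphi_0=r\sigma G$ are concave on $\mathcal C$.

The set where $\varphi_1>p$ is the convex set $\{f\in\mathcal C:r\sigma x(f)>p\}$. There, $\varphi_1-p=(r\sigma-p/x)G$ is a product of two positive concave functions, so it is log-concave. Thus $\{\varphi_1\ge c\}$ is convex for every $c>p$.

*Step 3: relaxation.* For $n\in[K_T]$, let $\chi_n=\max\{\chi:\bar F(\chi)\ge n/K_T\}$. For $0\le n\le K_T$ and $\iota\in\{0,1\}$, let $Q_{n\iota}$ be the polytope of pairs $(f,g)\in\mathcal P^2$ such that

- $f=0$ if $n=0$, and $\sigma x(f)\le\chi_nu(f)$ otherwise;
- $g=0$ if $\iota=0$, and $u(g)\ge p$ otherwise.

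On $Q_{n\iota}$, the affine function
$$W=\iota p+\frac n{K_T}\big(r\sigma x(f)-\iota p\big)$$
satisfies $W\le\varphi_\iota(f)\le V_j$.

Conversely, take any flows $(f,g)$ and put $\iota=\mathbf 1\{u(g)\ge p\}$. Let $n=\lfloor K_T\bar F(\sigma x(f)/u(f))\rfloor$ if $r\sigma x(f)>\iota p$, and $n=0$ otherwise. Setting flows to zero where required gives a point of $Q_{n\iota}$ with $W\ge\mathrm{Rev}-r\sigma/K_T$.

Now let each type choose a distribution over the indices $(n,\iota)$, together with a point of each chosen polytope, and solve
$$\min\ \eta\cdot z-\sum_j\lambda_j\mathbb E W_j\quad\text{s.t.}\quad\mathbb Ef^j\le z,\ \ \mathbb Eg^j\le z\ \text{ for all }j.$$
Multiplying each point by its probability turns this into an LP of polynomial size [2]. By the preceding paragraph, its optimum satisfies
$$\eta\cdot z+\sum_j\lambda_j\mathbb E[V_j-W_j]\le D([L])+\frac\sigma{K_T}\sum_j\lambda_jr_j.\tag{B.1}$$

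*Step 4: rounding.* We give each type flows at most $2z$ and forgone revenue at most $2\mathbb E[V_j-W]$ per unit mass. Together with (B.1), this proves the theorem.

Suppose first that $\Pr(\iota=0)\ge1/2$. Use $\hat g=0$ and $\hat f=\mathbb E[f\mathbf 1\{f\in\mathcal C\}\mid\iota=0]\le2z$. Since $\varphi_0$ vanishes outside $\mathcal C$, Jensen's inequality gives $\varphi_0(\hat f)\ge\mathbb E[W\mid\iota=0]$. As $W\le V_j$, the forgone revenue is at most $2\mathbb E[V_j-W]$.

Otherwise $\mathbb E[g\mid\iota=1]$ is at most $2z$ and has utility at least $p$. Scale it down to a flow $\hat g$ of utility $p$. Let $c$ be a median of $W$, so that $V_j-c\le2\mathbb E[V_j-W]$. If $c\le p$, take $\hat f=0$, which earns $p\ge c$. If $c>p$, take $\hat f=\mathbb E[f\mid W\ge c]\le2z$. On the conditioning event, $\varphi_1(f)\ge W\ge c$. By Steps 1 and 2, the revenue is then $\varphi_1(\hat f)\ge c$.

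Lemma 4.2 converts these flows into a policy. ∎

## Appendix C. Proof of Proposition 5.1

### C.1 The upper bound

Let $\rho=1.57$. We construct a mixture together with a random time $\tau$ such that $X_\tau\ge1$.

With probability $0.4$, draw $\theta$ uniformly from $[0.37,0.43]$ and, independently, $s$ uniformly from $[0.8,1]$. Use
$$X_t=t/s+(1-\theta/s)\,\Pi(t/2).$$
Let $T$ be the first jump time, and put $\tau=\min\{s,\max\{\theta,T\}\}$. Then $X_\tau\ge1$. In this branch the density of $\tau$ is at most

- $(1-e^{-0.215})/0.06+1/2$ on $[0.37,0.43]$;
- $1/2$ on $[0.43,0.8]$;
- $5.5e^{-0.4}$ on $[0.8,1]$.

All three bounds are below $3.75$, so the branch contributes density at most $1.5<\rho$. Also $1-1/\rho<0.37$. With the remaining probability, we can therefore draw $\tau$ so that its overall law is uniform on $[1-1/\rho,1]$, and use $X_t=t/\tau$. It follows that
$$\Pr(X_t<1)\le\Pr(\tau>t)\le\rho(1-t).$$

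In the second branch, $m(X)=1/\tau$. In the first, conditional on $\theta$ and $s$,
$$\mathbb E[1/\tau]-m(X)=\int_\theta^s\frac{1-e^{-t/2}}{t^2}\,dt-\frac{1-\theta/s}2\ \ge\ \frac12\Big(\ln\frac s\theta-1+\frac\theta s\Big)-\frac{s-\theta}8,$$
where we used $1-e^{-t/2}\ge t/2-t^2/8$. We have
$$\mathbb E\ln s=4\ln1.25-1,\quad-\mathbb E\ln\theta\ge\ln2.5,\quad\mathbb E[\theta/s]=2\ln1.25,\quad\mathbb E[s-\theta]=0.5.$$
So the right side has mean greater than $0.065$. Thus
$$\mathbb E\,m(X)\le1.57\ln(157/57)-0.4\cdot0.065<1.591-0.026<\rho,$$
and the mixture is $1.57$-feasible. ∎

### C.2 The lower bound

Define
$$\Phi(\mu)=\int_0^\mu\Big(1-\frac78se^{-s}\Big)ds=\mu-\frac78\big(1-(1+\mu)e^{-\mu}\big).$$
Note that $\Phi'(s)\ge1/(1+s)>0$.

**Lemma C.1.** *Every rounding process satisfies*
$$I(X):=\int_{1/3}^1\Pr(X_t\ge1)\,\frac{dt}t\le\Phi(m(X)-1).$$

*Proof. Step 1: normalization.* Since $d\ge1$, capping all jump sizes at $2/3$ preserves the event $\{X_t\ge1\}$ for $t\ge1/3$. It also cannot increase $m=m(X)$. So assume that the jumps are capped, and let $\tau=\inf\{t:X_t\ge1\}$. Then $I(X)\le\mathbb E\ln(1/\tau)$.

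Slowing time by the factor $d$ gives a process with drift one and mean rate $m/d$, and lowers $\ln(1/\tau)$ by $\ln d$. The bound on $\Phi'$ gives $\ln d+\Phi(m/d-1)\le\Phi(m-1)$. It therefore suffices to prove $\mathbb E\ln(1/\tau)\le\Phi(\mu)$ when $d=1$ and $\mu=m-1>0$; the case $\mu=0$ is trivial.

Write $X=X^\mu$, where $X^s_t=t+B_{st}$. Here $B$ is compound Poisson, with jump intensity $\nu$ on $(0,2/3]$ and $\int\beta\,\nu(d\beta)=1$. Let $q_s(x)$ be the probability that $X^s$ jumps over level $x$.

*Step 2: varying the jump rate.* Let $T_n$ be the $n$th jump time of $B$, with $T_0=0$. The passage time of $X^s$ is
$$\tau_s=\min_{n\ge0}\max\{T_n/s,\ 1-B_{T_n}\}.$$
On $(0,\mu]$, this function is continuous, equals one near zero, and has finitely many pieces. Each piece is constant or proportional to $1/s$. Apart from finitely many $s$, the second case occurs exactly when $X^s$ jumps over level one. Integrating the derivative of $\ln(1/\tau_s)$ and taking expectations gives
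$$\mathbb E\ln(1/\tau_\mu)=\int_0^\mu\frac{q_s(1)}s\,ds.\tag{C.1}$$

*Step 3: bounding $q_s$.* Generate $X^s$ from Poisson points $(h,\beta)$, $h>0$, of intensity $s\,dh\,\nu(d\beta)$. The process climbs at unit speed. On reaching the level $h$ of a point, it jumps by $\beta$ and ignores the points it passes.

Jumping over $x$ requires a point with $h<x<h+\beta$. The expected number of such points is at most $s$, so $1-q_s(x)\ge e^{-s}$. This bound goes back to Bloomfield [5].

A point at level $h$ is used when $h$ is not jumped over, an event determined by the lower points. At most one used point jumps over $x$. Let $U$ and $U'$ be independent with density $\beta\mapsto\nu((\beta,\infty))$ on $(0,\infty)$. Counting the used points that jump over $x$, in expectation, gives
$$q_s(x)=s\,\mathbb E\big[(1-q_s(x-U))\mathbf 1\{U<x\}\big]\ge se^{-s}\Pr(U<x).$$
Apply the identity at $x=1$, and then the inequality at $x=1-U$:
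$$q_s(1)/s\le1-se^{-s}\Pr(U+U'<1).$$
The density of $U$ is nonincreasing and supported on $[0,2/3]$. So $U$ is stochastically dominated by a uniform variable on that interval, and $\Pr(U+U'<1)\ge7/8$. Substituting into (C.1) proves the lemma. ∎

We next show that every rounding process, with $\mu=m(X)-1$, satisfies
$$1.4\,I(X)-\mu\le0.093.\tag{C.2}$$
For $\mu\ge1.5$ this follows from $I(X)\le\ln3$. For smaller $\mu$, Lemma C.1 bounds the left side by $\Delta(\mu)=1.4\Phi(\mu)-\mu$, whose derivative is $0.4-1.225\mu e^{-\mu}$. On $[0,1]$, $\Delta$ is concave, with $\Delta(0.6)<0.0907$ and $-0.0034<\Delta'(0.6)<0$. Its tangent at $0.6$ therefore bounds it by $0.093$. On $[1,1.5]$, $\Delta$ decreases, because $\Delta'$ increases there and $\Delta'(1.5)<0$. This proves (C.2).

Consequently every process satisfies
$$m(X)+1.4\int_{1/3}^1\Pr(X_t<1)\,\frac{dt}t\ \ge\ 1+1.4\ln3-0.093>2.445.$$
Under a $\rho$-feasible mixture, the left side has mean at most
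$$\rho\big(1+1.4(\ln3-2/3)\big)<1.605\rho.$$
Hence $\rho^\star\ge2.445/1.605>1.52$. ∎

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[3] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021.

[4] D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. Williamson. A note on the prize collecting traveling salesman problem. *Mathematical Programming*, 59, 1993.

[5] P. Bloomfield. Lower bounds for renewal sequences and p-functions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 19, 1971.

[6] M. Dinitz and A. Gupta. Packing interdiction and partial covering problems. In *IPCO*, 2013.

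[7] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34, 2005. Numbering follows arXiv:cs/0304026.

[8] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

[9] G. Gallego, R. Ratliff, and S. Shebalov. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research*, 63, 2015.

[10] M. X. Goemans. Combining approximation algorithms for the prize-collecting TSP. arXiv:0910.0553, 2009.

[11] G. Iyengar, Y. Ma, and J. Sethuraman. Assortment and procurement design in dual-mode content platforms. arXiv:2609.03285, 2026.

[12] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *STOC*, 1992.

[13] F. Qiu, S. Ahmed, S. S. Dey, and L. A. Wolsey. Covering linear programming with violations. *INFORMS Journal on Computing*, 26, 2014.

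[14] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.

[15] M. Sumida, G. Gallego, P. Rusmevichientong, H. Topaloglu, and J. Davis. Revenue-utility tradeoff in assortment optimization under the multinomial logit model with totally unimodular constraints. *Management Science*, 67, 2021.

[16] W. Xie and S. Ahmed. Bicriteria approximation of chance-constrained covering problems. *Operations Research*, 68, 2020.
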